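# Simplex Partitioning with Unlabeled Vertices and Metric Labeling on the Unweighted Star

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Competing exponential clocks partition the simplex with stretch 2, which gives the optimal rounding for Uniform-Metric-Labeling. We ask how much of this guarantee survives when a vertex may be left unlabeled, at distance 1/2 from every label. This is Metric-Labeling on the unweighted star. We show that the factor 2 does not survive, and we determine the factor that replaces it. As the number of labels grows, the integrality gap of the simplex relaxation tends to a constant $\rho^*$ defined by a differential equation. We prove $2.21<\rho^*\le 2.4$; numerically, $\rho^*\approx 2.292$. Exponential clocks with a suitable cutoff achieve $\rho^*$, and under the unique games conjecture every smaller factor is NP-hard to achieve. Among roundings that preserve all marginals, the optimal stretch tends to 3. Both lower bounds follow from a sharp isoperimetric inequality for partial choice functions.

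**Keywords:** Approximation, Integrality Gap, Metric Labeling, Simplex, Isoperimetry

## 1. INTRODUCTION

Many graph partitioning problems are approximated by embedding the graph in a simplex and then cutting the simplex at random [4, 11, 13]. Buchbinder, Naor and Schwartz [3] cut it using competing exponential clocks. A point $u$ receives label $i$ with probability $u_i$, and two points are separated with probability at most twice their distance. This is the first ingredient of their algorithm for Multiway-Cut. On its own it is a 2-approximation for Uniform-Metric-Labeling.

For the uniform metric the factor 2 is optimal [13], so the room for improvement lies in the generality of the guarantee. Buchbinder *et al.* point in two such directions. They observe that a multiway cut can be viewed as a cover of the vertices by $k$ sets, and they ask for extensions of their method to related problems with non-uniform metrics.

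We study the first problem in which the two directions meet. We are given a graph $G=(V,E)$ with weights $w:E\to\mathbb R^+$, and must choose disjoint sets $A_1,\dots,A_k\subseteq V$. Placing $v$ in $A_i$ costs $c(v,i)\ge0$, and leaving $v$ uncovered costs $c(v,\bot)\ge 0$. In addition, each set pays half the weight of its boundary. Equivalently, we seek $\ell:V\to[k]\cup\{\bot\}$ minimizing
$$\sum_{v\in V}c(v,\ell(v))+\sum_{(u,v)\in E}w(u,v)\,d(\ell(u),\ell(v)),$$
where $d(i,j)=1$ for distinct $i,j\in[k]$ and $d(i,\bot)=1/2$. The metric $d$ is that of a star with center $\bot$ and equal edge lengths, so we call the problem Star-Labeling. Forbidding $\bot$ gives Uniform-Metric-Labeling.

The results of [13] give an integrality gap approaching 2 for Star-Labeling. They also give a 4-approximation, since $d$ is within a factor of 2 of the uniform metric. We are not aware of better earlier bounds.

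### 1.1 Our Results

For $m\in[0,1]$ let
$$\Psi(m)=m+(1-m)\ln(1-m),\qquad \Psi(1)=1.$$
Let $\mu$ be the solution of
$$\mu'(y)=1-\frac{2\Psi(\mu(y))}{y},\qquad \mu(0)=0, \tag{1}$$
and let $\rho^*$ be the first $y$ at which $\mu(y)=1$. Section 2.3 shows that $\rho^*$ is well defined, and Appendix A proves $2.21<\rho^*\le2.4$. Numerical integration gives $\rho^*\approx2.292$; no proof uses this estimate.

Our main result is the following lower bound.

**THEOREM 1.** *For every $\beta<\rho^*$ there is an instance of Star-Labeling, with assignment costs in $\{0,\infty\}$, on which the simplex relaxation has integrality gap greater than $\beta$. Assuming the unique games conjecture, there is a fixed $k$ for which approximating Star-Labeling within $\beta$ is NP-hard.*

The bound is tight.

**THEOREM 2.** *There is a randomized polynomial-time algorithm for Star-Labeling, with any number of labels, whose expected cost is at most $\rho^*$ times the value of the simplex relaxation.*

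This algorithm changes the marginals of the fractional solution. If the marginals must be kept, then the algorithm of [3], with one more clock for $\bot$, is asymptotically optimal.

**THEOREM 3.** *For the star metric, competing exponential clocks on all $k+1$ labels preserve marginals and have stretch at most 3. For every $\beta<3$ and all sufficiently large $k$, no marginal-preserving rounding has stretch $\beta$.*

Both lower bounds rest on one inequality. A *partial choice function* assigns to each $T\subseteq[k]$ a value $\ell(T)\in T\cup\{\bot\}$. We write $T-x$ and $T+x$ for deleting and adding an element. An element $x\in T$ *overturns* a choice if $\ell(T-x)\notin\{\bot,\ell(T)\}$. That is, a choice was made without $x$, and adding $x$ destroyed it.

**THEOREM 4.** *Let $\ell$ be a partial choice function, and let $T$ contain each element of $[k]$ independently with probability $p\in(0,1)$. Let $m=\Pr[\ell(T)\ne\bot]$, and let $I$ be the expected number of elements of $T$ that overturn a choice. Then*
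$$I\ \ge\ m-c_p\,(1-m)\ln\frac1{1-m},\qquad\text{where } c_p=\frac{p}{(1-p)\ln\frac1{1-p}} .$$
*For every $r\le k$, equality holds for the function that chooses the least element of $T\cap[r]$, or $\bot$ if there is none.*

As $p\to0$, the right hand side tends to $\Psi(m)$.

### 1.2 Techniques

Consider a point whose mass $s\le1$ is spread thinly over many labels, with the remaining mass on $\bot$. Let $m(s)$ be the probability that a rounding labels it. This probability has to climb from $m(0)=0$ to $m(1)=1$. As mass is added, the rounding pays whenever the point becomes labeled, and it pays again whenever a label is overturned. Theorem 4 shows that the stretch at mass $s$ is asymptotically at least
$$m'(s)+2\Psi(m(s))/s .$$
Equation (1) describes the fastest climb that this bound allows. Exponential clocks, stopped at a time that depends on $s$, follow that climb exactly.

The difficulty in Theorem 4 is that $\ell$ need not come from any ordering of the labels. We handle this by *peeling*: the chosen element is deleted from a set repeatedly until nothing is chosen. Suppose that many elements would be chosen if added to an unlabeled set $S$. Then either exponentially many sets peel down to $S$, or many choices are overturned above $S$. Harris's inequality makes this trade-off exact.

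### 1.3 Related Work

Metric-Labeling was introduced by Kleinberg and Tardos [13]. Our relaxation is the earthmover relaxation of Chekuri *et al.* [7], specialized to the star. On general metrics its gap is $\Omega(\log k)$ [12]. Manokaran *et al.* [14] convert its integrality gaps into hardness results under the unique games conjecture.

Rounding by exponential clocks also appears in Ge *et al.* [8]. The lower bound of 2 in [13] uses uniform distributions on subsets of the labels, as does the bound of Bavarian *et al.* [1] for correlated sampling. Our instance uses such distributions at every total mass. The counting argument of those papers corresponds to the case of Theorem 4 in which a choice is always made.

The star metric is also the $k$-submodular relaxation of the Potts model [9]. If $c(v,i)+c(v,j)\ge2c(v,\bot)$ for all $v$ and all $i\neq j$, then every term of the objective is $k$-submodular and the relaxation is exact [15]. We allow arbitrary non-negative costs.

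Our lower bound needs the assignment costs. If they only fix $k$ terminals and require certain vertices to be covered, the problem is a symmetric submodular multiway partition problem, which has a 3/2-approximation [6]. We prove no new bound for Multiway-Cut itself, whose integrality gap is known to lie between 1.2325 [5] and 1.2787 [2].

## 2. PRELIMINARIES

### 2.1 The Simplex Relaxation for Star Labeling

Write $|u|=\sum_{i=1}^k u_i$ and $P_k=\{u\in\mathbb R^k:u\ge0,\ |u|\le1\}$. A point of $P_k$ is a distribution on $[k]\cup\{\bot\}$, with $u_\bot=1-|u|$. Identifying each vertex with its point, the relaxation is
$$\min\ \sum_{u\in V}\ \sum_{a\in[k]\cup\{\bot\}}c(u,a)\,u_a+\frac12\sum_{(u,v)\in E}w(u,v)\,\|u-v\|_1\qquad\text{s.t. } u\in P_k\ \ \forall u\in V .$$
The norm involves only the coordinates $1,\dots,k$. The quantity $\frac12\|u-v\|_1$ is the earthmover distance on the star.

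A *rounding* is a random map $\ell:P_k\to[k]\cup\{\bot\}$. It has *stretch* $\beta$ if
$$\mathbb E\,d(\ell(u),\ell(v))\le\beta\cdot\tfrac12\|u-v\|_1\qquad\forall u,v\in P_k .$$
It *preserves marginals* if $\Pr[\ell(u)=a]=u_a$ for all $u$ and $a$.

To bound the stretch it suffices to consider pairs $v=u+\delta e_i$. Indeed, any two points are joined through their coordinatewise minimum by a path of such steps whose total length is their $\ell_1$ distance.

We use the following identity, which is checked case by case:
$$2d(a,b)=\mathbf 1[b\ne\bot]-\mathbf 1[a\ne\bot]+2\cdot\mathbf 1[a\notin\{\bot,b\}]. \tag{2}$$

### 2.2 Exponential Clocks

Let $Z_1,\dots,Z_k$ be independent exponential random variables of rate 1, and read $Z_i/0$ as $\infty$. For $u\neq0$, the *winning time* $\min_i Z_i/u_i$ is exponential with rate $|u|$. The index attaining the minimum is independent of the winning time, and equals $i$ with probability $u_i/|u|$.

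### 2.3 The Constant $\rho^*$

Since $\Psi(m)=\sum_{j\ge2}\frac{m^j}{j(j-1)}$, the function $\Psi$ is increasing and convex, and $\Psi(m)\le m^2$.

To solve (1), first clamp the argument of $\Psi$ to the interval $[0,\min\{y,1\}]$, and let the right hand side be 1 at $y=0$. The right hand side is now continuous and bounded, so Peano's theorem gives a $C^1$ solution on $[0,\infty)$. This solution satisfies $0\le\mu(y)\le y$. It reaches 1 because $\mu'\ge1-2/y$. Up to that point the clamping has no effect. Uniqueness follows from the first part of the next lemma.

**LEMMA 1.**

*(a) Let $Y\le\rho^*$, and let $\nu:[0,Y]\to[0,1]$ be continuous and piecewise $C^1$, with $\nu(0)=0$ and $\nu'\le1-2\Psi(\nu)/y$. Then $\nu\le\mu$ on $[0,Y]$.*

*(b) Let $H(y)=-\ln(1-\mu(y))$. On $(0,\rho^*)$, the function $H(y)/y$ is nondecreasing and $0\le\mu'\le1$.*

PROOF. Wherever $\nu>\mu$ we have $(\nu-\mu)'\le0$, because $\Psi$ is increasing. Since $\nu(0)=\mu(0)$, this proves (a).

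For (b), write $\Psi$ for $\Psi(\mu(y))$ and let $D=y-\mu-\Psi$. We have $\mu-\Psi=He^{-H}$ and $\Psi'(\mu)=H$. Together with (1), these give
$$(1-\mu)(yH'-H)=y\mu'-(\mu-\Psi)=D,\qquad D'=1-(1+H)\mu' .$$
The bound $\mu'\le1$ is immediate, and the other two claims follow once $D\ge0$.

At any point where $D<0$,
$$\mu'<1-\frac{2\Psi}{\mu+\Psi}=\frac{H}{2(e^H-1)-H}\le\frac1{1+H},$$
where the last step uses $e^H\ge1+H+H^2/2$. Thus $D'>0$ wherever $D<0$. As $D(0)=0$, the function $D$ is never negative. □

## 3. THE ALGORITHM - CLOCKS WITH A CUTOFF

The clocks compete as in [3], but a point stays unlabeled if its winning time is too large. The cutoff depends on the mass of the point. Define
$$m(s)=\mu(\rho^*s)\quad(0\le s\le 1),\qquad \Lambda(s)=\frac1s\ln\frac1{1-m(s)}\quad(0<s<1),\qquad\Lambda(1)=\infty .$$
By Lemma 1(b), $\Lambda$ is nondecreasing and $0\le m'\le\rho^*$. Equation (1) becomes
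$$m'(s)+\frac{2\Psi(m(s))}{s}=\rho^*. \tag{3}$$

**Algorithm 1:** Clocks-With-Cutoff$(\{u\}_{u\in V}\subseteq P_k)$

1. Draw independent $Z_1,\dots,Z_k\sim\exp(1)$.
2. For each $u\ne0$ with $\min_i Z_i/u_i\le\Lambda(|u|)$, let $\ell(u)$ be the index attaining the minimum.
3. For every other $u$, let $\ell(u)=\bot$.

### 3.1 Geometric Interpretation

On the slice $|u|=s$, the unlabeled region is $\{u: u_i<Z_i/\Lambda(s)\ \forall i\}$. When it is nonempty, it is the part of the slice inside an inverted simplex around the point $sZ/|Z|$. The rest of the slice is divided as in [3]. The unlabeled region shrinks as $s$ grows, and it is empty at $s=1$.

### 3.2 Analysis

**LEMMA 2.** *For every $u\in P_k$ and $a\in[k]\cup\{\bot\}$, we have $\Pr[\ell(u)=a]\le\rho^*u_a$.*

PROOF. The case $u=0$ is clear, so let $s=|u|>0$. The point is labeled with probability $1-e^{-s\Lambda(s)}=m(s)$. Hence it receives $i\in[k]$ with probability $u_i\,m(s)/s$, and $\bot$ with probability $1-m(s)$. Since $m(0)=0$, $m(1)=1$ and $m'\le\rho^*$, we have $m(s)\le\rho^*s$ and $1-m(s)\le\rho^*(1-s)$. □

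**LEMMA 3.** *Algorithm 1 has stretch $\rho^*$.*

PROOF. By symmetry, let $v=u+\delta e_1$, and put $s=|u|$. We first bound the probability that $\ell(u)\notin\{\bot,\ell(v)\}$.

Passing from $u$ to $v$ cannot increase the winning time or decrease the cutoff. So if $u$ is labeled, then so is $v$, and the label can change only from some $j\ne1$ to 1. This is impossible if $s=u_1$.

Otherwise let $W=\min_{j\ne1}Z_j/u_j$, which is exponential with rate $s-u_1$ and independent of $Z_1$. A change requires $W\le\Lambda(s)$ and $u_1W\le Z_1\le(u_1+\delta)W$. Its probability is therefore at most
$$\int_0^{\Lambda(s)}(s-u_1)e^{-(s-u_1)t}\cdot\delta t\,e^{-u_1t}\,dt\ \le\ \delta\int_0^{\Lambda(s)}st\,e^{-st}\,dt\ =\ \delta\,\frac{\Psi(m(s))}{s}.$$
By (2),
$$2\,\mathbb E\,d(\ell(u),\ell(v))\le m(s+\delta)-m(s)+2\delta\,\frac{\Psi(m(s))}{s},$$
where $\Psi(m(s))/s$ is extended continuously by 0 at $s=0$.

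Now subdivide the segment from $u$ to $v$, apply this bound to each piece, and use the triangle inequality. As the pieces shrink, the sum of the bounds tends to the integral of the left hand side of (3) over $[s,s+\delta]$. This integral is $\rho^*\delta$. □

PROOF OF THEOREM 2. Solve the relaxation and run Algorithm 1. Lemma 2 bounds the expected assignment cost, and Lemma 3 bounds the expected cost of the edges. □

## 4. AN ISOPERIMETRIC INEQUALITY

In this section we prove Theorem 4. We use Harris's inequality [10]: under a product measure on the subsets of a finite set, decreasing events $E_1,\dots,E_r$ satisfy $\Pr[\bigcap_j E_j]\ge\prod_j\Pr[E_j]$.

Put
$$\pi(S)=p^{|S|}(1-p)^{k-|S|},\qquad z=\frac p{1-p},\qquad L=\ln\frac1{1-p},$$
so that $c_p=z/L$. Let $\mathcal F=\{S:\ell(S)=\bot\}$ and $q=\pi(\mathcal F)=1-m$. Note that $q>0$, since $\emptyset\in\mathcal F$.

### 4.1 Peeling

To *peel* a set, delete its chosen element repeatedly until a set in $\mathcal F$ is reached. For $S\in\mathcal F$ let
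$$A(S)=\{j\notin S:\ \ell(S+j)=j\}.$$
A nonempty $J\subseteq A(S)$ is *bad* for $S$ if $\ell(S\cup J)\notin J$. A subset of $A(S)$ is *clean* if it contains no bad set. Let $\mathcal M(S)$ be the family of inclusion-minimal bad sets. By the definition of $A(S)$, every bad set has at least two elements.

**LEMMA 4.** *If $S\in\mathcal F$ and $J\subseteq A(S)$ is clean, then peeling $S\cup J$ ends at $S$.*

PROOF. If $J=\emptyset$, peeling stops at once. Otherwise $J$ is not bad, so the deleted element lies in $J$. What remains of $J$ is clean, and the claim follows by induction. □

**LEMMA 5.** *Let*
$$a=\sum_{S\in\mathcal F}\pi(S)\,z\,|A(S)|,\qquad M=\sum_{S\in\mathcal F}\ \sum_{J\in\mathcal M(S)}\pi(S\cup J).$$
*Then $a-M\le c_p\,q\ln(1/q)$.*

PROOF. By Lemma 4, distinct pairs $(S,J)$ with $S\in\mathcal F$ and $J$ clean give distinct sets $S\cup J$. Since $\pi(S\cup J)=\pi(S)z^{|J|}$,
$$\sum_{S\in\mathcal F}\pi(S)X_S\le1,\qquad\text{where } X_S=\sum_{J\text{ clean for }S}z^{|J|}.$$
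Apply Jensen's inequality to the logarithm, with weights $\pi(S)/q$. This gives
$$\sum_{S\in\mathcal F}\pi(S)\ln X_S\le q\ln\frac1q. \tag{4}$$

Fix $S$, and let $R$ contain each element of $A(S)$ independently with probability $p$. Then $X_S=(1-p)^{-|A(S)|}\Pr[R\text{ is clean}]$. The set $R$ is clean exactly when $J\not\subseteq R$ for every $J\in\mathcal M(S)$. These events are decreasing, so Harris's inequality yields
$$\ln X_S\ge L\,|A(S)|+\sum_{J\in\mathcal M(S)}\ln\bigl(1-p^{|J|}\bigr).$$
By concavity, $\ln(1-tp)\ge-tL$ for $t\in[0,1]$. Take $t=p^{|J|-1}$, multiply by $c_p=z/L$, and use $p\le z$. We obtain
$$c_p\ln X_S\ge z\,|A(S)|-\sum_{J\in\mathcal M(S)}z^{|J|}.$$
Multiplying by $\pi(S)$, summing over $S\in\mathcal F$ and applying (4) proves the lemma. □

### 4.2 Counting Overturned Choices

PROOF OF THEOREM 4. The quantity $I$ is the sum of $\pi(T)$ over all pairs $(T,x)$ in which $x\in T$ overturns a choice. Write $I=I_1+I_2$, where $I_1$ collects the pairs with $x=\ell(T)$ and $I_2$ collects the others.

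A labeled set $T$ contributes to $I_1$ unless $T-\ell(T)\in\mathcal F$. The exceptions are the sets $S+j$ with $S\in\mathcal F$ and $j\in A(S)$, and each of them has a unique representation of this form. Their total measure is $a$, so $I_1=m-a$.

Next take $S\in\mathcal F$, $J\in\mathcal M(S)$ and $x\in J$, and put $T=S\cup J$. The set $J-x$ is nonempty and clean, so $\ell(T-x)\in J$. On the other hand $\ell(T)\notin J$, because $J$ is bad. Hence $x\neq\ell(T)$ and $x$ overturns a choice, so $(T,x)$ is counted in $I_2$.

The pair $(T,x)$ determines $S$, since peeling $T-x$ ends at $S$ by Lemma 4. It then determines $J=T\setminus S$. Therefore $I_2\ge M$, and Lemma 5 gives
$$I\ \ge\ m-a+M\ \ge\ m-c_p\,q\ln(1/q).$$

Finally, suppose that $\ell$ chooses the least element of $T\cap[r]$. Then $q=(1-p)^r$ and
$$I=\Pr\bigl[|T\cap[r]|\ge2\bigr]=m-rp(1-p)^{r-1}=m-c_p\,q\ln(1/q).\qquad\square$$

We apply the theorem for $p\le1/2$. Since $L=\ln(1+z)\ge2z/(2+z)$, in this range $c_p\le1+z/2\le1+p$. Also $q\ln(1/q)\le1$. Thus
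$$I\ge\Psi(m)-p\qquad\text{for } p\le1/2. \tag{5}$$

## 5. A MATCHING LOWER BOUND

### 5.1 The Instance

Let $n\ge4$ and $k=n^2$. The graph is the hypercube: its vertices are the sets $S\subseteq[k]$, and its edges are the pairs $(S,S+x)$ with $x\notin S$. Vertex $S$ may take any label in $S$, and it may take $\bot$ if $|S|<n$. These assignments cost 0, and all others cost $\infty$. A feasible labeling is therefore a partial choice function that labels every set of size at least $n$. The edge weights are chosen later.

Embed $S$ at the point
$$u^S=\frac{\mathbf 1_S}{\max\{|S|,n\}} .$$
This fractional solution has no assignment cost. The length $\|u^S-u^{S+x}\|_1$ is $1/n$ if $|S|<n$. Otherwise it is $2/(|S|+1)\le2/n$.

### 5.2 Analysis

For $s\in[0,2]$, let $T_s$ contain each element of $[k]$ independently with probability $s/n$, so that $\mathbb E|T_s|=sn$. Let $\tau(s)$ be the probability that a binomial variable with parameters $k-1$ and $s/n$ is at least $n$. Put $\eta=n^{-1/3}$. Chebyshev's inequality gives
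$$\tau(s)\le\eta\ \text{ for } s\le1-\eta,\qquad\qquad \Pr\bigl[|T_{1+\eta}|<n\bigr]\le2\eta. \tag{6}$$

**LEMMA 6.** *Let $\ell$ be a random feasible labeling that satisfies*
$$\mathbb E\,d(\ell(S),\ell(S+x))\le\tfrac\beta2\,\|u^S-u^{S+x}\|_1 \tag{7}$$
*on every edge. Let $\nu(s)=\Pr[\ell(T_s)\ne\bot]$, where $T_s$ is independent of $\ell$. Then $\nu(0)=0$, and for $0<s\le2$,*
$$\nu'(s)+\frac{2\Psi(\nu(s))}{s}\le\beta\,(1+\tau(s))+\frac2n .$$

PROOF. We have $\nu(0)=0$ because $\ell(\emptyset)=\bot$. Let $p=s/n\le1/2$. First fix the labeling, and let $m_\ell(p)$ and $I_\ell(p)$ be the quantities in Theorem 4.

Give the edge $(S,S+x)$ the coefficient $p^{|S|}(1-p)^{k-1-|S|}=\pi(S+x)/p$, and sum identity (2) over all edges. The first two terms of (2) sum to $m_\ell'(p)$, by differentiating the product measure one coordinate at a time. The third term sums to $2I_\ell(p)/p$. Hence
$$m_\ell'(p)+\frac{2I_\ell(p)}p=\sum_{x\in[k]}\ \sum_{S\not\ni x}p^{|S|}(1-p)^{k-1-|S|}\cdot2d(\ell(S),\ell(S+x)).$$

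Now take the expectation over $\ell$. For each $x$, the coefficients form a probability distribution on $S$ under which $|S|\ge n$ has probability $\tau(s)$. By (7), the expected right hand side is at most $k\beta(1+\tau(s))/n=n\beta(1+\tau(s))$.

On the left hand side, $\mathbb E\,m_\ell'(p)=n\,\nu'(s)$. By (5) and the convexity of $\Psi$, we have $\mathbb E\,I_\ell(p)\ge\Psi(\nu(s))-p$. Dividing by $n$ proves the lemma. □

PROOF OF THEOREM 1. Fix $0<\beta<\beta'<\rho^*$ and let $n$ be large. We first show that no random feasible labeling satisfies (7).

Suppose that one does. By Lemma 6 and (6), we have $\nu'+2\Psi(\nu)/s\le\beta'$ on $(0,1-\eta]$. Lemma 1(a), applied to the function $y\mapsto\nu(y/\beta')$, gives
$$\nu(1-\eta)\le\mu(\beta'(1-\eta))\le\mu(\beta')<1 .$$
On the other hand, every set of size at least $n$ is labeled, so $\nu(1+\eta)\ge1-2\eta$ by (6). Since $\beta<\rho^*\le2.4$, Lemma 6 also gives $\nu'\le2\beta+2/n\le7$. Therefore $\nu(1-\eta)\ge1-16\eta$. The number $\mu(\beta')$ does not depend on $n$, so this is a contradiction for large $n$.

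We pass from roundings to instances by duality, as in [11]. Consider the finite zero-sum game in which the minimizer picks a feasible labeling, the maximizer picks an edge, and the payoff is
$$d(\ell(S),\ell(S+x))-\tfrac\beta2\|u^S-u^{S+x}\|_1 .$$
We have shown that its value is positive. By the minimax theorem, there are non-negative edge weights under which every feasible labeling costs more than $\beta$ times the fractional solution $\{u^S\}$. This is the required integrality gap.

For the hardness claim we use the theorem of Manokaran *et al.* [14]. It states that if the earthmover relaxation has gap $g$ on an instance of Metric-Labeling, then under the unique games conjecture it is NP-hard to approximate Metric-Labeling over the same label metric within any constant smaller than $g$. Our inequalities are strict, so the weights may be taken rational. The infinite costs may be replaced by a large finite number, since the fractional solution pays none of them. □

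## 6. PRESERVING MARGINALS

PROOF OF THEOREM 3. Add an independent clock $Z_\bot$, and assign $u$ the label $a\in[k]\cup\{\bot\}$ that minimizes $Z_a/u_a$. This rounding preserves marginals.

Let $v=u+\delta e_1$, so that $v_\bot=u_\bot-\delta$. We compute the agreement probabilities as in the proof of Lemma 1 of [3]. If $u$ receives label 1, then so does $v$. Both points receive a label $j\in\{2,\dots,k\}$ exactly when $j$ wins the competition with rates $\max\{u_a,v_a\}$. These rates sum to $1+\delta$, so this has probability $u_j/(1+\delta)$. Since $2d(a,b)=\sum_{i=1}^k|\mathbf 1[a=i]-\mathbf 1[b=i]|$,
$$2\,\mathbb E\,d(\ell(u),\ell(v))=\delta+2\sum_{j=2}^k\Bigl(u_j-\frac{u_j}{1+\delta}\Bigr)\le3\delta .$$

For the lower bound, take a marginal-preserving rounding of stretch $\beta$ with at least $n^2$ labels. Restrict it to the points $u^S$, $S\subseteq[n^2]$, of Section 5.1. With probability 1 this is a feasible labeling, so Lemma 6 applies.

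Here $\nu(s)=\mathbb E\min\{|T_s|/n,\,1\}$, and differentiating gives $\nu'(s)=1-\tau(s)$. By (6), at $s=1-\eta$ we have $\nu'\ge1-\eta$ and $\nu\ge(1-\eta)^2$. Hence
$$1-\eta+2\Psi\bigl((1-\eta)^2\bigr)\le\beta(1+\eta)+\frac2n .$$
As $n\to\infty$, the left hand side tends to 3 and the right hand side tends to $\beta$. Thus no $\beta<3$ is possible once $k$ is large. □

## 7. OPEN PROBLEMS

Our analysis is specific to stars with equal edge lengths. When the lengths differ, the cost of overturning a label depends on the label. It would be interesting to find a weighted form of Theorem 4, and with it the gap for arbitrary stars.

One may also place $\bot$ at distance $\gamma\in[1/2,1]$ from all other labels. The limiting gap is $\rho^*$ at $\gamma=1/2$ and 2 at $\gamma=1$. We have not determined the smallest $\gamma$ for which the factor 2 is attainable.

## APPENDIX

## A. BOUNDS ON $\rho^*$

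**LEMMA 7.** $\ 2.21<\frac73(1-e^{-3})\le\rho^*\le2.4$.

PROOF. The tangent to $\Psi$ at $m=1-e^{-3}$ gives $\Psi(m)\ge3m-2-e^{-3}$. Let
$$\lambda(y)=\frac y7+\frac{2+e^{-3}}3 .$$
Wherever $\mu>\lambda$ we have $2\Psi(\mu)>6y/7$, and so $\mu'<1/7=\lambda'$. Since $\mu(0)<\lambda(0)$, it follows that $\mu\le\lambda$ throughout. In particular $\lambda(\rho^*)\ge1$, which is the lower bound.

For the upper bound, let $\nu$ be the piecewise linear function through the origin and the points in the table. Each column lists the slope of the piece that ends at that point.

| $y$ | 0.6 | 0.99 | 1.53 | 1.88 | 2.15 | 2.4 |
|---|---|---|---|---|---|---|
| $\nu(y)$ | 0.4 | 0.6 | 0.8 | 0.9 | 0.96 | 1 |
| $\nu'$ | 2/3 | 20/39 | 10/27 | 2/7 | 2/9 | 4/25 |
| $y(1-\nu')$, rounded down | 0.200 | 0.482 | 0.963 | 1.342 | 1.672 | 2.016 |
| $2\Psi(\nu)$, rounded up | 0.188 | 0.467 | 0.957 | 1.340 | 1.663 | 2.000 |

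The table verifies $y(1-\nu')\ge2\Psi(\nu)$ at the right end of each piece. The inequality holds at the origin, and it holds at the other left ends because the slopes decrease. On each piece its left hand side is linear and its right hand side is convex, so it holds everywhere.

If $\rho^*>2.4$, Lemma 1(a) would now give $1=\nu(2.4)\le\mu(2.4)<1$, a contradiction. □
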